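# A Short Sufficiency Proof for Essentially Bounded Optimal Controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Sánchez Licea's sufficiency theorem for strong minima in the parametric control problem of Bolza with isoperimetric and mixed constraints. The reference control is only essentially bounded. As in the original theorem, we assume regular data, the first-order and transversality conditions, an end-point inequality, the non-strict Legendre–Clebsch condition, positivity of the second variation on the critical cone, and three conditions on Weierstrass excess functions. The proof normalizes variations by the norm that defines a strong minimum and truncates them once. It does not need the active set to be piecewise constant, and it replaces the minimum in the original growth estimate by a sum.

**Keywords:** optimal control; problem of Bolza; isoperimetric and mixed constraints; sufficiency; strong minima; essentially bounded controls

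**MSC:** 49K15

## 1. Introduction

In [1], Sánchez Licea considered the problem of minimizing

$$I(x,u,b)=l(b)+\int_{t_0}^{t_1}L(t,x(t),u(t))\,dt$$

subject to nonlinear dynamics, end-point conditions $x(t_i)=\Psi_i(b)$, and isoperimetric and mixed constraints of both inequality and equality type. Theorem 1 of [1] gives sufficient conditions for a strong minimum which require neither continuity of the control nor the strengthened Legendre–Clebsch condition.

The proof in [1] is indirect. It divides a sequence of competing variations by the square root of an integral gauge $D$. One must then show that $D$ tends to zero, treat separately the case in which the normalized parameters are unbounded, and prove that the limiting direction is nonnull. Limits are taken by means of weight functions and almost uniform convergence. The argument uses six lemmas. Three of them, the linearization of the isoperimetric and mixed constraints, and the unbounded case are referred to [2].

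Our proof makes two changes.

1. We divide by $d=|b-b_0|+\|x-x_0\|_C$. This quantity tends to zero by the definition of a strong minimum, the normalized parameters are bounded, and the limiting direction has norm one. The three tasks above disappear.
2. We discard the times at which the normalized velocity or control exceeds $d^{-1/2}$. One elementary inequality shows that the retained part is bounded in $L^2$ and that the discarded part tends to zero in $L^1$. This replaces the weights and the almost uniform convergence, and it lets us linearize the dynamics and all mixed constraints together.

Apart from Taylor's formula and elementary compactness, the only tool is weak compactness in $L^2$. No result of [1] or [2] is used.

Several ingredients come from earlier work. In [3–5], McShane and Hestenes developed the indirect method; that method, and the separation of the excess function from the increment of the cost, are retained here as in [1]. In [6], Casas measures quadratic growth through the state when coercivity in the control is unavailable. In [7], small and large control variations are separated in order to obtain sufficient conditions for bounded strong solutions. A cut-off at the level $d^{-1/2}$, followed by Taylor expansion and weak lower semicontinuity, is a known device in nonlinear elasticity; see [8,9]. Our contribution is to combine these ideas into a proof of the theorem of [1]. We know of no earlier proof of that theorem besides the one in [1]. The later article [10], whose text we have not consulted, concerns the calculus of variations problem.

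Section 2 states the problem and the theorem. Section 3, which is not needed for the proof, discusses the nonparametric problem; the corollary given for it in [1] requires an additional hypothesis. Section 4 states two lemmas, Section 5 proves the theorem, and Section 6 proves the lemmas.

## 2. The Parametric Problem and the Main Result

Let $T=[t_0,t_1]$. Integrals without limits are taken over $T$, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_C$ are the $L^1$, $L^2$ and uniform norms. The data are functions $l,l_\gamma:\mathbf R^p\to\mathbf R$ and $\Psi_0,\Psi_1:\mathbf R^p\to\mathbf R^n$, together with functions $L$, $L_\gamma$, $f$, $\varphi$ on $T\times\mathbf R^n\times\mathbf R^m$ with values in $\mathbf R$, $\mathbf R$, $\mathbf R^n$, $\mathbf R^s$, respectively. Here $\gamma=1,\dots,K$. The standing assumptions are those of [1].

**(A1)** The functions $l,l_\gamma,\Psi_0,\Psi_1$ are $C^2$, and $L,L_\gamma,f,\varphi$ have first and second derivatives in $(x,u)$.

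**(A2)** If $c$ is one of $L,L_\gamma,f,\varphi$, or one of their derivatives in $(x,u)$ of order at most two, then $c$ is bounded on bounded sets.

**(A3)** For every such $c$, if $(x_q,u_q)$ and $(x,u)$ belong to $AC\times L^\infty$ and $(x_q,u_q)\to(x,u)$ uniformly on a measurable set $Y\subset T$, then $c(\cdot,x_q,u_q)$ is measurable on $Y$ and converges to $c(\cdot,x,u)$ uniformly on $Y$.

A *process* is a triple $z=(x,u,b)\in AC(T;\mathbf R^n)\times L^\infty(T;\mathbf R^m)\times\mathbf R^p$. We write $c[z]$ for the function $t\mapsto c(t,x(t),u(t))$. Problem $(P)$ is to minimize $I(z):=l(b)+\int L[z]\,dt$ over the *admissible* processes, namely those satisfying

$$
\begin{cases}
\dot x=f[z]\ \text{ a.e.},\qquad x(t_i)=\Psi_i(b)\quad(i=0,1),\\
I_\gamma(z):=l_\gamma(b)+\int L_\gamma[z]\,dt\le0\quad(\gamma\le k),\qquad I_\gamma(z)=0\quad(\gamma>k),\\
\varphi_\alpha[z]\le0\ \text{ on }T\quad(\alpha\le r),\qquad \varphi_\alpha[z]=0\ \text{ on }T\quad(\alpha>r).
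\end{cases}
$$

Fix an admissible process $z_0=(x_0,u_0,b_0)$, functions $\rho\in AC(T;\mathbf R^n)$ and $\mu\in L^\infty(T;\mathbf R^s)$, and real numbers $\lambda_1,\dots,\lambda_K$. We use the following notation.

- Set $\|z\|:=|b|+\|x\|_C$. The process $z_0$ is a *strong minimum* if $I(z)\ge I(z_0)$ for all admissible $z$ with $\|z-z_0\|$ sufficiently small.

- A bar denotes evaluation along $z_0$, so that $\bar c=c[z_0]$, $\bar c_x=c_x[z_0]$, and so on. A star denotes transposition.

- Set $l_0:=l+\sum\lambda_\gamma l_\gamma$, $L_0:=L+\sum\lambda_\gamma L_\gamma$, and
$$H:=\langle\rho(t),f\rangle-L_0-\langle\mu(t),\varphi\rangle,\qquad F_0:=-H-\langle\dot\rho(t),x\rangle .$$

- The *excess function* of a scalar function $c$ is
$$E_c(t,x,u,u'):=c(t,x,u')-c(t,x,u)-c_u(t,x,u)(u'-u).$$
We write $E_c[z]$ for $t\mapsto E_c(t,x(t),u_0(t),u(t))$, and set $E_0:=E_{F_0}$, $E_\gamma:=E_{L_\gamma}$ and $\mathcal E(z):=\int E_0[z]\,dt$.

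- Set $V(\pi):=(1+|\pi|^2)^{1/2}-1$ and
$$\mathcal Q(z):=\max\Big\{\int V(\dot x)\,dt,\ \int V(u)\,dt\Big\},\qquad D(z):=V(x(t_0))+\mathcal Q(z).$$

- For $w=(y,v,\beta)\in AC(T;\mathbf R^n)\times L^2(T;\mathbf R^m)\times\mathbf R^p$, the first and second variations are
$$I_\gamma'(w):=l_\gamma'(b_0)\beta+\int\{\bar L_{\gamma x}y+\bar L_{\gamma u}v\}\,dt,$$
$$J_0''(w):=\langle l_0''(b_0)\beta,\beta\rangle+\int\{\langle y,\bar F_{0xx}y\rangle+2\langle y,\bar F_{0xu}v\rangle+\langle v,\bar F_{0uu}v\rangle\}\,dt .$$

- The *critical cone* $\mathcal Y$ consists of the $w$ satisfying:

  **(Y1)** $y(t_i)=\Psi_i'(b_0)\beta$ for $i=0,1$.

  **(Y2)** $I'_\gamma(w)\le0$ if $\gamma\le k$ and $I_\gamma(z_0)=0$, and $I_\gamma'(w)=0$ if $\gamma>k$.

  **(Y3)** $\dot y=\bar f_xy+\bar f_uv$ a.e.

  **(Y4)** $\bar\varphi_{\alpha x}y+\bar\varphi_{\alpha u}v\le0$ a.e. on $\{\bar\varphi_\alpha=0\}$ if $\alpha\le r$, and $\bar\varphi_{\alpha x}y+\bar\varphi_{\alpha u}v=0$ a.e. on $T$ if $\alpha>r$.

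**Theorem 1.** *Assume (A1)–(A3), and let $z_0$ be admissible. Suppose that the multipliers satisfy*

$$\mu_\alpha\ge0,\quad \mu_\alpha\bar\varphi_\alpha=0\quad(\alpha\le r),\qquad \lambda_\gamma\ge0,\quad\lambda_\gamma I_\gamma(z_0)=0\quad(\gamma\le k),$$

$$\dot\rho=-\bar H_x^*,\qquad \bar H_u=0\qquad\text{a.e. in }T,$$

*and that the following conditions hold for some $\delta,\epsilon>0$.*

*(i) $l_0'^*(b_0)+\Psi_1'^*(b_0)\rho(t_1)-\Psi_0'^*(b_0)\rho(t_0)=0$.*

*(ii) $\rho^*(t_1)\Psi_1''(b_0;\beta)-\rho^*(t_0)\Psi_0''(b_0;\beta)\ge0$ for all $\beta\in\mathbf R^p$, where $\Psi_i''(b_0;\beta)$ is the second derivative in the direction $\beta$.*

*(iii) $\bar H_{uu}\le0$ a.e.*

*(iv) $J_0''(w)>0$ for every nonnull $w\in\mathcal Y$.*

*(v) Every admissible $z$ with $\|x-x_0\|_C<\epsilon$ satisfies*

- *(a) $E_0[z]\ge0$ a.e.;*
- *(b) $\mathcal E(z)\ge\delta\,\mathcal Q(z-z_0)$;*
- *(c) $\mathcal E(z)\ge\delta\,\big|\int E_\gamma[z]\,dt\big|$ for $\gamma=1,\dots,K$.*

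*Then there are $\theta_1\in(0,\epsilon]$ and $\theta>0$ such that every admissible $z$ with $\|z-z_0\|<\theta_1$ satisfies*

$$I(z)\ge I(z_0)+\theta\,\{\|z-z_0\|^2+\mathcal E(z)\}.\tag{1}$$

*Consequently, with $\theta_2=\theta\min\{1,\delta\}$, these processes satisfy*

$$I(z)\ge I(z_0)+\theta_2\,\{|b-b_0|^2+D(z-z_0)\},\tag{2}$$

*and $z_0$ is a strong minimum of $(P)$.*

Theorem 1 of [1] assumes in addition that the set of active mixed constraints is piecewise constant in $t$. Its conclusion is (2) with $\min\{|b-b_0|^2,D(z-z_0)\}$ in place of the sum. It is therefore contained in the theorem above.

## 3. The Nonparametric Problem

Let $(\bar P)$ be the problem without the parameter $b$ in which the end-point conditions are $x(t_i)\in\mathcal B_i\subset\mathbf R^n$, and $l,l_\gamma$ are replaced by $C^2$ functions $\ell,\ell_\gamma$ of $(x(t_0),x(t_1))$. Strong minima of $(\bar P)$ are defined by means of $\|x-x_0\|_C$. Given a $C^2$ map $\Psi=(\Psi_0,\Psi_1)$ on $\mathbf R^n$ whose range contains $\mathcal B_0\times\mathcal B_1$, let $(P_\Psi)$ be problem $(P)$ with $l=\ell\circ\Psi$ and $l_\gamma=\ell_\gamma\circ\Psi$.

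**Corollary 1.** *Suppose that $z_0$ satisfies the hypotheses of Theorem 1 for $(P_\Psi)$ and that $\Psi(b_0)\in\mathcal B_0\times\mathcal B_1$. Suppose also that $\Psi$ maps every neighborhood of $b_0$ onto a set containing all points of $\mathcal B_0\times\mathcal B_1$ sufficiently near $\Psi(b_0)$. Then $(x_0,u_0)$ is a strong minimum of $(\bar P)$.*

**Proof.** Let $(x,u)$ be admissible for $(\bar P)$. If $\|x-x_0\|_C<\theta_1/2$ is small enough, then $(x(t_0),x(t_1))=\Psi(b)$ for some $b$ with $|b-b_0|<\theta_1/2$. The process $(x,u,b)$ is admissible for $(P_\Psi)$ and has the same cost, so (2) applies. $\square$

Corollary 1 of [1] is stated without the neighborhood hypothesis. The next example shows that it cannot simply be omitted.

**Example 1.** Minimize $x(0)+\int_0^1u^2\,dt$ subject to $\dot x=u$, with $\mathcal B_0=\mathbf R$, $\mathcal B_1=\{0\}$ and the inactive constraint $\varphi\equiv-1\le0$. Take $\Psi(b)=(b^2-b^3,0)$, $z_0=0$ and zero multipliers. Then $l_0'(0)=0$, $E_0[z]=u^2$ and $J_0''(w)=2\beta^2+2\int v^2\,dt$. Hence all hypotheses of Theorem 1 hold, with $\delta=1$. However, the arcs $x(t)=a(t-1)$ have cost $a^2-a<0$ for $0<a<1$, so $(0,0)$ is not a strong minimum of $(\bar P)$.

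## 4. Auxiliary Results

The first lemma is Taylor's formula, written so that the control increment in (3) may be arbitrarily large.

**Lemma 1.** *Assume (A1)–(A3). Let $c$ be $F_0$, some $L_\gamma$, or a component of $f$ or $\varphi$. There is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$ such that, for every process $z$, with $\xi=x-x_0$ and $\eta=u-u_0$, we have a.e. in $T$*

$$\Big|c[z]-\bar c-\bar c_x\xi-\bar c_u\eta-\tfrac12\langle\xi,\bar c_{xx}\xi\rangle-\langle\xi,\bar c_{xu}\eta\rangle-E_c[z]\Big|\le\omega(|\xi|)\,|\xi|\,(|\xi|+|\eta|),\tag{3}$$

$$\Big|E_c[z]-\tfrac12\langle\eta,\bar c_{uu}\eta\rangle\Big|\le\omega(|\xi|+|\eta|)\,|\eta|^2.\tag{4}$$

The second lemma is the truncation estimate.

**Lemma 2.** *Let $0<d_q\le1$ with $d_q\to0$. Let $h_q\in L^\infty(T;\mathbf R)$ be nonnegative and satisfy, for some constant $C$,*

$$d_q^{-2}\int V(d_qh_q)\,dt\le C(1+\|h_q\|_1).$$

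*Let $\chi_q$ be the indicator function of $\{h_q\le d_q^{-1/2}\}$. Then*

$$\sup_q\|\chi_qh_q\|_2<\infty,\qquad \|(1-\chi_q)h_q\|_1\to0,\qquad\|1-\chi_q\|_1\to0.\tag{5}$$

## 5. Proof of Theorem 1

Inequality (2) follows from (1), (v)(b) and $V(\pi)\le|\pi|^2$, so it suffices to prove (1).

Set $\Lambda(b):=l_0(b)+\langle\rho(t_1),\Psi_1(b)\rangle-\langle\rho(t_0),\Psi_0(b)\rangle$. For admissible $z$, the signs of the multipliers and an integration of $\frac{d}{dt}\langle\rho,x\rangle$ give

$$I(z)\ge I(z)+\sum_\gamma\lambda_\gamma I_\gamma(z)+\int\langle\mu,\varphi[z]\rangle\,dt=\Lambda(b)+\int F_0[z]\,dt,$$

with equality at $z_0$. Therefore

$$I(z)-I(z_0)\ge\Lambda(b)-\Lambda(b_0)+\int\{F_0[z]-\bar F_0\}\,dt.\tag{6}$$

The first-order conditions and (i)–(iii) say that

$$\bar F_{0x}=0,\quad\bar F_{0u}=0,\quad\Lambda'(b_0)=0,\quad\Lambda''(b_0)\ge l_0''(b_0),\quad\bar F_{0uu}\ge0.\tag{7}$$

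Suppose that (1) fails for every choice of $\theta_1$ and $\theta$. Then for each $q\ge2$ there is an admissible $z_q=(x_q,u_q,b_q)$ such that

$$d_q:=\|z_q-z_0\|<\min\{\epsilon,1/q\},\qquad I(z_q)-I(z_0)<\frac{d_q^2+\mathcal E(z_q)}{q}.\tag{8}$$

If $d_q=0$, the right side of (6) equals $\mathcal E(z_q)$. Then (8) gives $\mathcal E(z_q)<\mathcal E(z_q)/q$, which is impossible because $\mathcal E(z_q)\ge0$. Hence $d_q>0$, and we may define

$$w_q=(y_q,v_q,\beta_q):=\frac{z_q-z_0}{d_q},\qquad e_q:=\frac{\mathcal E(z_q)}{d_q^2},\qquad h_q:=\max\{|\dot y_q|,|v_q|\}.$$

Note that $|\beta_q|+\|y_q\|_C=1$, and that $h_q\in L^\infty$ by (A2). We shall find a nonnull $w\in\mathcal Y$ with $J_0''(w)\le0$.

**Step 1: bounds.** Put

$$\mathcal K(y,v,\beta):=\tfrac12\langle l_0''(b_0)\beta,\beta\rangle+\int\{\tfrac12\langle y,\bar F_{0xx}y\rangle+\langle y,\bar F_{0xu}v\rangle\}\,dt .$$

In (6), expand $\Lambda$ to second order and expand $F_0$ by (3). Using (7) and (8) and dividing by $d_q^2$, we obtain

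$$(1-1/q)\,e_q+\mathcal K(w_q)\le o(1)\,(1+\|v_q\|_1).\tag{9}$$

Since $|\beta_q|$ and $\|y_q\|_C$ are at most one, $|\mathcal K(w_q)|$ is at most a constant times $1+\|v_q\|_1$. Thus (v)(b) and (9) give, for some constant $C$,

$$d_q^{-2}\int V(d_qh_q)\,dt\le\frac{2e_q}{\delta}\le C(1+\|h_q\|_1).$$

Lemma 2 now yields (5). In particular $\|h_q\|_1$ is bounded, and hence so are $\|v_q\|_1$ and $e_q$.

Where $\chi_q=1$, we have $|x_q-x_0|+|u_q-u_0|\le d_q+d_q^{1/2}$. Since $\chi_qv_q$ is bounded in $L^2$, (4) gives, for every $c$ in Lemma 1,

$$\Big\|d_q^{-2}\chi_qE_c[z_q]-\tfrac12\langle\chi_qv_q,\bar c_{uu}\chi_qv_q\rangle\Big\|_1\to0.\tag{10}$$

**Step 2: a nonnull limit.** By (5), we may pass to a subsequence along which $\beta_q\to\beta$, $y_q(t_0)$ converges, and

$$\chi_q\dot y_q\rightharpoonup\sigma,\qquad\chi_qv_q\rightharpoonup v\qquad\text{weakly in }L^2.$$

Let $y(t):=\lim y_q(t_0)+\int_{t_0}^t\sigma\,d\tau$ and $w:=(y,v,\beta)$.

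The functions $t\mapsto\int_{t_0}^t\chi_q\dot y_q\,d\tau$ converge pointwise and are equicontinuous by the Cauchy–Schwarz inequality, so they converge uniformly. They differ from $y_q-y_q(t_0)$ by at most $\|(1-\chi_q)h_q\|_1$. Together with (5), this shows that

$$y_q\to y\ \text{ uniformly},\qquad v_q\rightharpoonup v\ \text{ weakly in }L^1.\tag{11}$$

In particular $|\beta|+\|y\|_C=1$, so $w$ is nonnull.

**Step 3: $J_0''(w)\le0$.** By (11), $\mathcal K(w_q)\to\mathcal K(w)$. By (v)(a), (10) and $\bar F_{0uu}\ge0$,

$$
\begin{aligned}
e_q\ge d_q^{-2}\int\chi_qE_0[z_q]\,dt&=\tfrac12\int\langle\chi_qv_q,\bar F_{0uu}\chi_qv_q\rangle\,dt+o(1)\\
&\ge\int\{\langle\chi_qv_q,\bar F_{0uu}v\rangle-\tfrac12\langle v,\bar F_{0uu}v\rangle\}\,dt+o(1).
\end{aligned}
$$

The last integral tends to $\frac12\int\langle v,\bar F_{0uu}v\rangle\,dt$. Letting $q\to\infty$ in (9), we get

$$\tfrac12J_0''(w)=\tfrac12\int\langle v,\bar F_{0uu}v\rangle\,dt+\mathcal K(w)\le0.$$

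**Step 4: $w\in\mathcal Y$.** Condition (Y1) is the limit of the identity $y_q(t_i)=\{\Psi_i(b_0+d_q\beta_q)-\Psi_i(b_0)\}/d_q$.

For the other conditions, put $\Delta_qc:=(c[z_q]-\bar c)/d_q$. Since $\|v_q\|_1$ is bounded, (3) gives

$$\big\|\Delta_qc-\bar c_xy_q-\bar c_uv_q-d_q^{-1}E_c[z_q]\big\|_1\to0.\tag{12}$$

Take $c=L_\gamma$. By (v)(c), $d_q^{-1}\big|\int E_\gamma[z_q]\,dt\big|\le d_qe_q/\delta\to0$. Hence (11) and (12) give

$$\frac{I_\gamma(z_q)-I_\gamma(z_0)}{d_q}\to I_\gamma'(w).$$

The quotient is nonpositive for an active inequality constraint and zero for an equality constraint. This proves (Y2).

Now let $c$ be a component of $f$ or $\varphi$. By (10), $\|\chi_qE_c[z_q]\|_1=O(d_q^2)$. By (5) and (11), $\chi_qy_q\to y$ in $L^1$. Multiplying the function in (12) by $\chi_q$, we conclude that

$$\chi_q\Delta_qc\rightharpoonup\bar c_xy+\bar c_uv\qquad\text{weakly in }L^1.$$

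Since $\chi_q\Delta_qf=\chi_q\dot y_q\rightharpoonup\dot y$, this proves (Y3). Moreover, $\chi_q\Delta_q\varphi_\alpha$ is nonpositive on the fixed measurable set $\{\bar\varphi_\alpha=0\}$ when $\alpha\le r$, and it vanishes on $T$ when $\alpha>r$. Weak limits preserve both properties, which proves (Y4).

Thus $w$ is a nonnull element of $\mathcal Y$ with $J_0''(w)\le0$. This contradicts (iv). $\square$

## 6. Proof of Lemmas 1 and 2

**Proof of Lemma 1.** Let $T'\subset T$ be a set of full measure on which $u_0$ and $\mu$ are bounded and $\dot\rho$ exists. Let $c''$ be the Hessian of $c$ in $(x,u)$. Using the operator norm, set

$$\omega(\kappa):=\sup\big\{|c''(t,x_0(t)+\xi,u_0(t)+\eta)-\bar c''(t)|:\ t\in T',\ |\xi|+|\eta|\le\kappa\big\}.$$

Suppose first that $c$ is $L$, some $L_\gamma$, or a component of $f$ or $\varphi$. Condition (A3), applied to constant functions, shows that $c(t,\cdot,\cdot)$ is $C^2$. By (A2), $\omega$ is finite. If $\omega(0+)>0$, there are constant vectors $(\xi_q,\eta_q)\to0$ for which $c''(\cdot,x_0+\xi_q,u_0+\eta_q)$ does not converge uniformly to $\bar c''$, contrary to (A3). Hence $\omega(0+)=0$.

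The same conclusions hold for $c=F_0$, because its Hessian is a linear combination of the preceding Hessians with coefficients bounded on $T'$.

By the definition of the excess function,

$$c[z]-E_c[z]=c(t,x_0+\xi,u_0)+c_u(t,x_0+\xi,u_0)\,\eta .$$

Expand $c(t,x_0+\xi,u_0)$ to second order and $c_u(t,x_0+\xi,u_0)$ to first order in $\xi$. The remainders are at most $\omega(|\xi|)|\xi|^2$ and $\omega(|\xi|)|\xi|$, respectively, which gives (3). Inequality (4) follows from

$$E_c[z]=\int_0^1(1-\tau)\,\langle\eta,c_{uu}(t,x_0+\xi,u_0+\tau\eta)\,\eta\rangle\,d\tau.\qquad\square$$

**Proof of Lemma 2.** For $h\ge0$ and $0<d\le1$,

$$
d^{-2}V(dh)=\frac{h^2}{1+(1+d^2h^2)^{1/2}}\ge\frac{h^2}{2+dh}\ge
\begin{cases}
h^2/3,& h\le d^{-1/2},\\
d^{-1/2}h/3,& h>d^{-1/2}.
\end{cases}
$$

In the second case we used $2/h+d\le3d^{1/2}$. Put $A_q:=\|\chi_qh_q\|_2$ and $B_q:=\|(1-\chi_q)h_q\|_1$. The hypothesis and the Cauchy–Schwarz inequality give

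$$A_q^2+d_q^{-1/2}B_q\le3C\big(1+(t_1-t_0)^{1/2}A_q+B_q\big).$$

For large $q$ we have $3C\le\frac12d_q^{-1/2}$, and then

$$A_q^2+\tfrac12d_q^{-1/2}B_q\le3C\big(1+(t_1-t_0)^{1/2}A_q\big).$$

Hence $A_q$ is bounded and $B_q=O(d_q^{1/2})$. Finally, $h_q>1$ wherever $\chi_q=0$, so $\|1-\chi_q\|_1\le B_q\to0$. $\square$
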